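\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}
\DeclareMathOperator*{\bigboxplus}{\text{\Large $\boxplus$}}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\eop}{$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{On the Length of Separating Forms in an Idempotent and Non-Associative Convex Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Briec extended $\B$-convexity algebraically to $\Real^n$, under the name $\B^\sharp$-convexity, by means of a non-associative sum $\boxplus$. He showed that two $\B$-convex sets at positive distance in a common orthant are strictly separated by a form $a_1x_1\boxplus\cdots\boxplus a_nx_n$. We determine how far this extends to disjoint compact $\B^\sharp$-convex sets in arbitrary position. It remains true if and only if $n\le2$. In every dimension, strict separation is restored by allowing variables to be repeated, and the number of terms needed in the worst case is of exact order $n(\log n)^2$. If the sets are bounded and at positive distance but not closed, $2^n-1$ terms may be necessary.
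\end{abstract}

{\bf AMS:} 52A01, 14T10, 05C38

\section{Introduction}

Briec and Horvath \cite{bh} obtained $\B$-convexity as a limit of linear convexities. On $\Real^n_+$ it is Max-Times convexity, and a Hahn-Banach theorem holds there \cite{bh3}. In \cite{b15}, Briec introduced an idempotent, symmetrical and non-associative sum $\boxplus$ with any number of arguments, together with the corresponding $\B^\sharp$-convex subsets of $\Real^n$. He proved \cite[Proposition 3.4.2]{b15} that if two $\B$-convex sets $C_1,C_2$ are at positive distance and lie in a common orthant (they are \emph{copositive}), then
\begin{equation}\label{sep}
\sup_{x\in C_1}f(x)<\inf_{x\in C_2}f(x)
\end{equation}
for some inner product $f(x)=\langle a,x\rangle_\infty=a_1x_1\boxplus\cdots\boxplus a_nx_n$.

Separation results on the whole space were later derived in \cite{b17,b25} by passing to the limit in linear separation. For a related convexity, Loho and Skomra \cite{ls} separate two disjoint sets weakly by a closed signed tropical half-space. Opposite limit half-spaces overlap wherever large leading terms cancel, so lying in two such half-spaces is weaker than \eqref{sep} and does not certify disjointness.

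This paper is about the strict inequality \eqref{sep} without copositivity. Inner products already fail for two segments of $\Real^3$. The formula $tx\boxplus rx\boxplus sy\boxplus wy$ of \cite{b15} for the points of a segment suggests a remedy: since $\boxplus$ is not associative, repeating a variable produces new forms. We prove that two disjoint compact $\B^\sharp$-convex sets always satisfy \eqref{sep} for a form in which each variable occurs $O((\log n)^2)$ times. We also construct compact $\B$-convex sets for which every such form has $\Omega(n(\log n)^2)$ terms. To our knowledge, neither a bound depending only on $n$ nor a superlinear lower bound was known.

Both bounds come from cycles in graphs. The upper bound adapts the removal of short cycles used in the decongestion lemma of Freedman and Hastings \cite{fh}. For unrestricted cycle bases, Knauer \cite{kn} has lowered their $(\log n)^2$ to $\log n$. Here the second logarithm cannot be removed, because the convex sets can prescribe the order in which the cycles appear.

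Section 2 defines the forms and states the main theorem. Section 3 contains the lower bounds. Section 4 describes closed $\B^\sharp$-convex cones by stable families of forms in two variables. Section 5 uses these families to build short separating forms.

\section{Forms with Repeated Variables}

\subsection{Definitions and Main Statement}

Following \cite{b15}, for real numbers $u_1,\dots,u_m$ we put
$$\bigboxplus_{k=1}^m u_k=\lim_{p\to\infty}\Big(\sum_{k=1}^m u_k^{2p+1}\Big)^{\frac1{2p+1}}.$$
One cancels opposite terms in pairs and keeps a remaining term of largest modulus, or $0$ if none remains. A sum without brackets always has this meaning. The binary operation $\boxplus$ is commutative, homogeneous, and nondecreasing in each argument. It acts on vectors coordinatewise. We write $\|x\|=\max_i|x_i|$, and $e_i$ for the unit vectors.

A set $C\subset\Real^n$ is {\bf $\B^\sharp$-convex} if $x\boxplus ty\in C$ for all $x,y\in C$ and $t\in[0,1]$. Let $\Phi_p(x)=(x_i^{2p+1})_i$ and $Co^p(A)=\Phi_p^{-1}(\mathrm{conv}\,\Phi_p(A))$. The set $C$ is {\bf $\B$-convex} if it contains the Kuratowski-Painlev\'e upper limit $Ls_{p\to\infty}Co^p(A)$ for every finite $A\subset C$. Every $\B$-convex set is $\B^\sharp$-convex \cite[Corollary 4.2.4]{b15}.

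\begin{defn}
A {\bf form of length $m$} on $\Real^n$ is an expression
$$f(x)=\bigboxplus_{k=1}^m a_kx_{i_k},$$
where $a_k\in\Real$ and the indices $i_k$ need not be distinct. It {\bf separates} $C_1$ and $C_2$ if $f$ or $-f$ satisfies \eqref{sep}.
\end{defn}

\begin{thm}\label{main}
There are constants $\kappa_1,\kappa_2>0$ such that the following holds for every $n\ge2$.

\noindent $(a)$ Any two disjoint nonempty compact $\B^\sharp$-convex subsets of $\Real^n$ are separated by a form in which each variable occurs at most $\kappa_1(\log n)^2$ times.

\noindent $(b)$ There are two disjoint nonempty compact $\B$-convex subsets of $\Real^n$ such that every form separating them has length at least $\kappa_2\,n(\log n)^2$.

\noindent $(c)$ The inner products $\langle a,\cdot\rangle_\infty$ separate all the pairs in $(a)$ if and only if $n=2$.

\noindent $(d)$ There is a bounded $\B^\sharp$-convex set $C\subset\{x\in\Real^n:\|x\|=1\}$ such that the shortest form separating $C$ and $\{0\}$ has length $2^n-1$.
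\end{thm}

For $n=1$ the $\B^\sharp$-convex sets are intervals, and inner products suffice. The next example settles $(c)$ for $n\ge3$, after adding zero coordinates.

\begin{expl}\label{three}\rm
Let $C_1=\{(u,u,u):|u|\le2\}$ and $C_2=\{(v,-v,1):|v|\le2\}$. These sets are compact and $\B^\sharp$-convex. The form $x_1\boxplus x_2\boxplus(-x_3)\boxplus(-x_3)$ equals $0$ on $C_1$ and $-1$ on $C_2$.

Suppose that $f=\langle a,\cdot\rangle_\infty$ satisfies \eqref{sep}. Then $f>0$ on $C_2$, and we may assume $a_3=f(0,0,1)=1$. The points $\pm(2,2,2)$ give $|a_1\boxplus a_2\boxplus1|<\frac12$. Hence one of $a_1,a_2$ is $-1$ and the other has modulus less than $\frac12$. But then $f(v,-v,1)=-2$ for $v=2$ or $v=-2$, a contradiction.
\end{expl}

\subsection{An Ordered Ring of Coefficients}

As is usual in tropical convexity (see \cite{dy,ls}), we compute in a non-Archimedean ordered field. For $a\in\Real$, let $[a]$ be the sequence $(a^{2p+1})_{p\in\mathbb N}$, and let $R$ be the ring generated by these sequences. A nonzero $\alpha\in R$ has a unique expansion
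$$\alpha=\sum_{j=1}^r m_j[a_j],\qquad a_1>\dots>a_r>0,\quad m_j\in\mathbb Z\setminus\{0\}.$$
Put $\len\alpha=\sum_j|m_j|$ and $\len0=0$. Multiplication by $[a]$, $a\ne0$, preserves $\len$. The ring $R$ is ordered by the sign of $m_1$. Its field of fractions $\F$ is an ordered field of germs of sequences. For $\alpha\in\F$ let
$$\ld\alpha=\lim_{p\to\infty}\alpha_p^{\frac1{2p+1}},\qquad |\alpha|=|\ld\alpha|.$$
For the expansion above, $\ld\alpha=\mathrm{sign}(m_1)\,a_1$. The map $\ld$ is multiplicative, nondecreasing and sign preserving, and $|\alpha+\beta|\le\max\{|\alpha|,|\beta|\}$. Moreover:
\begin{equation}\label{lead}
\begin{array}{c}\text{if the terms of largest modulus in a finite sum have the same sign,}\\ \text{then the sum and these terms have the same image under }\ld.\end{array}
\end{equation}

We apply $[\,\cdot\,]$ and $\ld$ to vectors coordinatewise. A form $f$ has the {\bf coefficient vector} $\alpha\in R^n$ given by $\alpha_i=\sum_{k:\,i_k=i}[a_k]$, and
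\begin{equation}\label{coef}
f(x)=\ld(\alpha\cdot[x]).
\end{equation}
The variable $x_i$ occurs at least $\len\alpha_i$ times in $f$. Conversely, for every $\alpha\in R^n$, \eqref{coef} defines a form in which $x_i$ occurs exactly $\len\alpha_i$ times.

\section{Convex Sets Requiring Long Forms}

\subsection{Elementary Sets and a Cycle with Chords}

Call $C$ {\bf approximable} if there are sets $C^{(p)}\supset C$ such that $\Phi_p(C^{(p)})$ is convex and $Ls_{p\to\infty}C^{(p)}\subset C$. Approximable sets are $\B$-convex. Finite products and finite intersections of approximable sets are approximable. So are closed intervals of $\Real$ and the diagonal of $\Real^2$.

\begin{lem}\label{blocks}
For $b>0$ and $0<\epsilon\le\frac12$, the following closed sets are approximable:
\begin{align*}
U_b&=\{(x,y):x=y\}\cup[-b,b]^2,\\
T_\epsilon&=\{(x,y,z):x=y\le z\}\cup\{(x,y,z):\max\{|x|,|y|\}\le\epsilon z\}.
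\end{align*}
\end{lem}
\pf Put $P=2p+1$ and define the larger sets by
$$|x^P-y^P|\le2b^P\qquad\text{and}\qquad|x^P-y^P|\le4\epsilon^P(z^P-x^P),$$
respectively. These inequalities hold on $U_b$ and $T_\epsilon$, and are convex in the $P$-th powers.

If $(x_p,y_p)\to(x,y)$ along a subsequence and $x\ne y$, then $|x_p^P-y_p^P|^{1/P}\to\max\{|x|,|y|\}$. This proves the claim for $U_b$. In the second case a limit point satisfies $x\le z$. If $x\neq y$, it also satisfies $0<\max\{|x|,|y|\}\le\epsilon\max\{|x|,|z|\}$. Then $|z|>|x|$, so $z>0$ and the point is in $T_\epsilon$. \eop

The next lemma repeats, at every scale, the classical greedy construction of graphs of large girth (compare \cite{es}). Sums of distances of this kind also arise for the greedy on-line Steiner forest algorithm \cite{aab}.

\begin{lem}\label{chords}
Let $m=2^q$ with $q\ge4$. One can add $m/8-1$ chords $u_kv_k$, one after another, to the cycle $\mathbb Z/m\mathbb Z$ so that their ends are distinct, even and nonzero, and
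$$\sum_kd_k\ge\frac{m(q-2)(q-3)}{32},$$
where $d_k$ is the distance from $u_k$ to $v_k$ just before the $k$-th chord is added.
\end{lem}
\pf We proceed in stages $j=3,\dots,q-1$. At stage $j$ put $h=2^{q-j}$. We add $2^{j-3}$ chords whose ends are among the $2^{j-1}$ odd multiples of $h$. Before each addition, more than $2^{j-2}$ of these vertices are unused. Let $u$ be one of them.

All ends of earlier chords are multiples of $h$. Hence a simple path from $u$ to another multiple of $h$ consists of chords and of pieces of the cycle of length $h$. It starts with a piece, and no two chords are consecutive. Paths with at most $s=\lfloor(j-3)/2\rfloor$ pieces therefore reach at most $1+4+\dots+4^s<2^{j-2}$ multiples of $h$. So some unused odd multiple $v$ is at distance at least $(s+1)h\ge(j-2)h/2$ from $u$, and we add the chord $uv$. Stage $j$ contributes at least $m(j-2)/16$. Summing over $j$ gives the result. \eop

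\subsection{The Compact Case}

Cut the cycle of Lemma \ref{chords} at $0$ to get a directed path $0\to1\to\dots\to m$, whose arcs we call {\bf main}. Replace the $k$-th chord by a new vertex $z_k$ and two arcs $a_k=(u_k,z_k)$ and $b_k=(z_k,v_k)$. The set $A$ of all arcs has fewer than $5m/4$ elements. Give colour $2$ to the even vertices, and colour $1$ to the odd vertices and the $z_k$. Every arc has one end of each colour.

To each vertex we attach a condition on $x\in\Real^A$ that involves only the arcs at that vertex:
\begin{itemize}
\item at $0$: $x_{(0,1)}=1$, and at $m$: $x_{(m-1,m)}=0$;
\item at $u_k$: $(x_{(u_k-1,u_k)},\,x_{(u_k,u_k+1)},\,x_{a_k})\in T_{4^{-k}}$;
\item at $z_k$: $(x_{a_k},x_{b_k})\in U_{4^k/2}$;
\item at every other vertex: all incident arcs carry the same value.
\end{itemize}
Let $M=4^m$. For $s=1,2$, let $C_s$ be the set of $x\in[-M,M]^A$ satisfying the conditions at all vertices of colour $s$. These sets are compact, and they are $\B$-convex by Lemma \ref{blocks}. We have $0\in C_1$ and $e_{(0,1)}\in C_2$.

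\begin{prop}\label{lower}
The sets $C_1$ and $C_2$ are disjoint, and every form separating them has length at least $m(q-2)(q-3)/32$.
\end{prop}
\pf Suppose that $x\in C_1\cap C_2$. Let $\mu\ge1$ be the largest value of $x$ on a main arc, and take the last main arc carrying it. It is not $(m-1,m)$, and the next main arc has a smaller value. Its head is therefore some $u_k$, and $x_{a_k}\ge4^k\mu$. The conditions at $z_k$ and $v_k$ pass this value on to $b_k$ and then to a main arc. This contradicts the choice of $\mu$.

Now let $f$ satisfy \eqref{sep}, with coefficient vector $\alpha$. Since $f(0)=0$, we may scale $f$ so that $f(e_{(0,1)})=\ld\alpha_{(0,1)}=1$. Then $f<1$ on $C_1$ and $f>0$ on $C_2$. Put $\lambda_a=\alpha_a$ if the head of $a$ has colour $1$, and $\lambda_a=-\alpha_a$ otherwise.

Let $v\notin\{0,m\}$ be a vertex. Let $x\in[-M,M]^A$ be supported on the arcs at $v$ and satisfy the condition at $v$. If $v$ has colour $1$ then $x\in C_1$, and if $v$ has colour $2$ then $x+e_{(0,1)}\in C_2$. In both cases
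\begin{equation}\label{test}
\ld\Big(\sum_{a\text{ entering }v}\lambda_a[x_a]-\sum_{a\text{ leaving }v}\lambda_a[x_a]\Big)\le1 .
\end{equation}
Giving all arcs at $v$ the value $M$, and then the value $-M$, we get
\begin{equation}\label{cons}
\Big|\sum_{a\text{ entering }v}\lambda_a-\sum_{a\text{ leaving }v}\lambda_a\Big|\le\frac1M .
\end{equation}
The points $(\pm4^k/2,0)$ and $(0,\pm4^k/2)$ at $z_k$ give
\begin{equation}\label{small}
|\lambda_{a_k}|,\ |\lambda_{b_k}|\le2\cdot4^{-k}<1 .
\end{equation}
By \eqref{cons}, \eqref{small} and induction along the path, $\ld\lambda_a=1$ on every main arc. Apply \eqref{test} at $u_k$ to the point $(4^{-k}M,0,M)$. As $4^{-k}M>1$, it forces $\ld\lambda_{a_k}\ge4^{-k}$. Thus
$$s_k:=\ld\lambda_{a_k}\in[4^{-k},2\cdot4^{-k}].$$

Let $\psi_k(a)\in\mathbb Z$ be the coefficient of $[s_k]$ in $\lambda_a$. Since $s_k>1/M$, \eqref{cons} shows that the flow $\psi_k$ is conserved at every vertex other than $0$ and $m$. It is therefore a circulation once $0$ and $m$ are identified. It is nonzero on $a_k$, and by \eqref{small} it vanishes on $a_l$ and $b_l$ for $l>k$. Its support thus contains an undirected cycle that passes through the $k$-th chord and avoids all later chords. So the support has at least $d_k$ arcs. The numbers $s_k$ are distinct, whence $\sum_a\len\alpha_a\ge\sum_kd_k$. \eop

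For $n\ge20$, take the largest $m=2^q$ with $5m/4\le n$ and add zero coordinates. For $n<20$, use that a separating form has length at least $1$. This proves Theorem \ref{main}.b.

\subsection{Sets which are not Closed}

The following statement is Theorem \ref{main}.d. It shows that compactness in Theorem \ref{main}.a cannot be replaced by the positive distance assumed in \cite{b15}.

\begin{prop}
Let $C$ be the set of $x\in\Real^n$ with $\|x\|=1$ whose first coordinate of modulus $1$ equals $+1$. Then $C$ is $\B^\sharp$-convex, and the shortest form separating $C$ and $\{0\}$ has length $2^n-1$.
\end{prop}
\pf Let $x,y\in C$. For $t<1$, the coordinates of modulus $1$ of $x\boxplus ty$ are those of $x$. At the first index where $x$ or $y$ has modulus $1$, neither equals $-1$, so $x\boxplus y\in C$ as well. The form in which $x_i$ occurs $2^{n-i}$ times, with coefficient $1$, equals $1$ on $C$.

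Conversely, let $f>0$ on $C$, with coefficient vector $\alpha$. The points $e_i-te_j$, with $i\neq j$ and $0\le t<1$, show that all $\ld\alpha_i$ have the same positive value, say $1$. Let $m_i\ge1$ be the coefficient of $[1]$ in $\alpha_i$. For $i\ge2$, the point $-te_1+e_i-\sum_{j>i}e_j$, with $t<1$ close to $1$, gives $m_i>\sum_{j>i}m_j$. Hence $s=\sum_{j\ge2}m_j\ge2^{n-1}-1$. Finally $\alpha_1-\sum_{j\ge2}\alpha_j>0$. So either $m_1>s$, or $m_1=s$ and some $\alpha_j$ has a further term. The length is at least $2s+1$ in both cases. \eop

\section{Cones and Families of Binomial Forms}

In this section $N=n+1$, the coordinates of $\Real^N$ are indexed by $0,\dots,n$, and $Q=[-1,1]^N$. An {\bf admissible cone} is a nonempty closed set $K\subset\Real^N$, stable under $\boxplus$ and under nonnegative scalars, on which $\|x\|\le Mx_0$ for some constant $M>0$.

A {\bf binomial form} is a map $g(x)=ax_k\boxplus bx_l$ with $k\ne l$, where $b=0$ is allowed. Its lift is the linear form $\hat g(\xi)=[a]\xi_k+[b]\xi_l$ on $\F^N$, so that $g(x)=\ld\hat g([x])$. A finite nonempty family $\Gamma$ of binomial forms is {\bf dominant} on $K$ if there is $\theta<1$ such that
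\begin{equation}\label{dom}
-\gamma(x)\le\theta\max_{\gamma'\in\Gamma}|\gamma'(x)|\qquad\text{for all }\gamma\in\Gamma,\ x\in K.
\end{equation}
By \eqref{lead}, we then have $\sum_\gamma\mu_\gamma\hat\gamma([x])\ge0$ on $K$ for all positive $\mu_\gamma\in\F$ whose ratios have modulus close enough to $1$. This freedom is what will allow us to shorten a separating form. The aim of the section is the following statement.

\setcounter{thm}{0}
\begin{prop}\label{point}
Let $K$ be an admissible cone and $z\notin K$. There are a family $\Gamma$, dominant on $K$, and an open cone $U\subset\Real^N$ containing $z$, such that $\sum_{\gamma\in\Gamma}\hat\gamma(\xi)<0$ for all $\xi\in\F^N$ with $\ld\xi\in U$.
\end{prop}

\subsection{Some Derived Operations}

For vectors $x,y,v$ put
$$x\triangleleft y=x\boxplus(x\boxplus y),\qquad x\ominus v=(v\triangleleft x)\boxplus((-v)\triangleleft x).$$
The $k$-th coordinate of $x\triangleleft y$ is $x_k$ if $|x_k|\ge|y_k|$, and $y_k$ otherwise. This is the associative \emph{left sum} of \cite{ls}. The $k$-th coordinate of $x\ominus v$ is $0$ if $|x_k|\le|v_k|$, and $x_k$ otherwise. A $\B^\sharp$-convex set is stable under $\triangleleft$, and it contains $x\ominus v$ whenever it contains $x$, $v$ and $-v$.

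For $t\ge0$, let $\tr_t$ replace every coordinate of modulus at most $t$ by $0$. Then $\tr_t(x\boxplus y)=\tr_tx\boxplus\tr_ty$. The relation $\tr_tx=\tr_ty$ is closed, since it says that for each $k$ either $x_k=y_k$ or $|x_k|,|y_k|\le t$. For real $u,v$ we have
$$u\boxplus v\le t\iff\tr_tu\le\tr_t(-v)\iff u+v\le0\ \text{ or }\ |u|,|v|\le t.$$
Since $\boxplus$ is nondecreasing, the set $\{g\le t\}$ is thus closed and $\B^\sharp$-convex for every binomial form $g$ and every $t\ge0$.

We say that a set $E$ {\bf matches} a vector $b$ on a set $I$ of indices if some $x\in E$ has $x_k=b_k$ for all $k\in I$. The next lemma is the majority argument of Baker and Pixley \cite{bp}.

\begin{lem}\label{maj}
Let $E$ be $\B^\sharp$-convex and $I\neq\emptyset$. Suppose that $E$ matches $b$ on every subset of $I$ with at most two elements. Then $E$ matches $b$ on $I$ in each of the following cases:

\noindent $(a)$ $|x_k|\le|b_k|$ for all $x\in E$ and $k\in I$;

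\noindent $(b)$ $E=-E$.
\end{lem}
\pf It is enough to find an operation $\pi$ preserving $E$ such that, for $x,y,z\in E$ and $k\in I$, we have $\pi(x,y,z)_k=b_k$ whenever two of $x_k,y_k,z_k$ equal $b_k$. Indeed, $\pi$ turns matches on three different sets $J\setminus\{k\}$, $k\in J\subset I$, into a match on $J$, and we conclude by induction.

In case $(a)$ take $\pi=(x\boxplus y)\triangleleft z$. In case $(b)$ put $x\wedge y=x\ominus(x\boxplus(-y))$. Its $k$-th coordinate is $x_k$ if $x_k=y_k$, and $0$ otherwise. Take $\pi=((x\wedge y)\boxplus(y\wedge z))\boxplus(x\wedge z)$. \eop

\subsection{The Symmetrical Part of a Cone}

Fix an admissible cone $K$. For $t>0$ define
$$K_t=\{x:\tr_tx\in\tr_t(K)\},\qquad L=K_1\cap(-K_1).$$
The set $K_t=tK_1$ is closed and $\B^\sharp$-convex, and contains $K$ and $tQ$. Hence
\begin{equation}\label{tL}
K_t\cap(-K_t)=tL .
\end{equation}
Membership in $L$ depends only on $\tr_1x$. So for every $x\in L$ we can choose
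\begin{equation}\label{star}
x^*\in K\cap L\quad\text{with}\quad\tr_1x^*=\tr_1x .
\end{equation}
Since $x_0\ge0$ on $K$, we have $|x_0|\le1$ on $L$, and so $L$ is bounded. Thus $L=-L$ is a compact $\B^\sharp$-convex set containing $Q$.

Let $w_k=\max_{x\in L}|x_k|\ge1$ and $W=\prod_k[-w_k,w_k]$. A left sum of maximizers gives a point $c\in L$ with $|c_k|=w_k$ for all $k$. We call the maps $x\mapsto\pm x_k/w_k$ the {\bf literals} on $k$. Let $\mathcal G$ be the finite set of binomial forms $\ell\boxplus\ell'$, where $\ell,\ell'$ are literals and $\ell'\ne-\ell$. It contains the literals themselves, as $\ell\boxplus\ell=\ell$. Write
$$h_E(g)=\sup_{x\in E}g(x),\qquad r_g=h_L(g).$$
For $g\in\mathcal G$ we have $r_{-g}=r_g\le1$. Since $Q\subset L$,
\begin{equation}\label{rg}
r_g\ge1/w_k\quad\text{whenever $g$ involves }x_k.
\end{equation}

\begin{lem}\label{pair}
Let $E$ be compact and $\B^\sharp$-convex, with $0\in E$. Let $g=\ell\boxplus\ell'\in\mathcal G$ and $0<r\le h_E(g)$. If each of $\ell,\ell'$ takes the value $r$ on $E\cap rW$, then $\ell(x)=\ell'(x)=r$ for some $x\in E$.
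\end{lem}
\pf Let $0<s<r$. Since $E$ is stable under scalars in $[0,1]$, there is $y\in E$ with $g(y)=s$. By symmetry we may assume $\ell(y)=s$ and $-s<\ell'(y)\le s$. Take $y'\in E\cap sW$ with $\ell'(y')=s$. Both literals equal $s$ at $y\triangleleft y'$. Let $s\to r$ and use compactness. \eop

\begin{lem}\label{descr}
$L=\{x:g(x)\le r_g\text{ for all }g\in\mathcal G\}$.
\end{lem}
\pf Let $x$ satisfy the inequalities. By Lemma \ref{maj}.b, it suffices to match $x$ on two distinct indices. Choose literals $\ell,\ell'$ on them with $s=\ell(x)\ge s'=\ell'(x)\ge0$. We may assume $s>0$. As $(\ell\boxplus\ell')(x)=s\le 1$ and $\pm sc\in L$, Lemma \ref{pair} gives $y\in L$ at which $(\ell,\ell')=(s,s)$. This settles the case $s'=s$.

If $s'<s$, then $\ell\boxplus(-\ell')$ also equals $s$ at $x$, and we get $y'\in L$ at which $(\ell,\ell')=(s,-s)$. At $(y\boxplus y')\boxplus\frac{s'}sy$ we have $(\ell,\ell')=(s,s')$. \eop

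From now on, $t_0<1$ is a positive number larger than all those numbers $r_g$ and $1/w_k$ that are less than $1$.

\begin{lem}\label{asym}
Let $t_0\le t<1$, let $\mathcal A=-\mathcal A$ be a nonempty subset of $\mathcal G$, and let
$$E=\{x\in K_t\cap L: g(x)\le tr_g\text{ for all }g\in\mathcal G\setminus\mathcal A\}.$$
Then $h_E(g)<r_g$ for some $g\in\mathcal A$.
\end{lem}
\pf The set $E$ is compact and $\B^\sharp$-convex, and $tL\subset E\subset L$. Suppose that $h_E(g)=r_g$ on $\mathcal A$. As $h_E(g)=tr_g$ outside $\mathcal A$, we have
\begin{equation}\label{sym}
h_E(-g)=h_E(g)\quad\text{for all }g\in\mathcal G.
\end{equation}
We shall find two opposite points of $E$ outside $tL$, contradicting \eqref{tL}.

Let $r=\max_{g\in\mathcal A}r_g$, attained at $g_*\in\mathcal A$, and let $E'=E\cap rW$. Let $I$ be the set of indices whose literals satisfy $h_E(\ell)\ge r$. If $r<1$, then $\pm rc\in tL\subset E$ and $I$ contains all indices. If $r=1$, then $E'=E$, the set $I$ is nonempty because $h_E(g_*)=1$, and $|x_k|\le tw_k$ on $E$ for $k\notin I$. In both cases every literal on $I$ takes the value $r$ on $E'$.

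We claim that, for literals $\ell,\ell'$ on $I$ with $\ell'\ne-\ell$,
\begin{equation}\label{claim}
\ell=\ell'=r\text{ at some point of }E'\iff h_E(\ell\boxplus\ell')\ge r.
\end{equation}
The direct implication is clear. For the converse, Lemma \ref{pair} gives such a point $x$ in $E$, which suffices if $r=1$. If $r<1$, let $v=x\ominus rc\in E$. Every literal that is nonzero at $v$ has modulus greater than $r$ there. For $g\in\mathcal A$ we have $|g(v)|\le r$, so $g(v)=0$. Lemma \ref{descr} now gives $v\in tL$. Hence $\pm v\in E$, and $x\ominus v\in E'$ is the required point.

Choose $x\in E'\setminus tL$ with $|x_k|=rw_k$ for all $k\in I$. If $r=1$, a left sum of points attaining these moduli will do. If $r<1$, take $y\triangleleft rc$, where both literals of $g_*$ equal $r$ at $y\in E'$. By \eqref{sym} and \eqref{claim}, $E'$ matches $-x$ on all subsets of $I$ with at most two elements. By Lemma \ref{maj}.a, some $x'\in E'$ equals $-x$ on $I$. If $r<1$, the opposite points are $x$ and $x'$. If $r=1$, they are $x\ominus tc$ and $x'\ominus tc$. \eop

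\begin{lem}\label{first}
Let $z\in\{-1,0,1\}^N$ have support $S\ne\emptyset$, and suppose that $K\cap Q$ does not match $z$ on $S$. Then $g(z)=r_g>h_{K\cap L}(g)$ for some $g\in\mathcal G$.
\end{lem}
\pf Suppose not. Note that $g(z)\le r_g$ for all $g\in\mathcal G$, as $z\in Q\subset L$. Choose $t$ with $t_0\le t<1$ such that $g(z)\le tr_g$ whenever $g(z)<r_g$. The set $E=K_t\cap L$ contains $K\cap L$ and $tL$, so
\begin{equation}\label{gz}
g(z)\le h_E(g)\quad\text{for all }g\in\mathcal G.
\end{equation}

Fix $r\in\{1/w_i:i\in S\}$ and put
$$S_r=\{i\in S:rw_i=1\},\qquad F_r=\{k:rw_k>1\},\qquad I=S_r\cup F_r,$$
$$E'=\{x\in E:|x_k|\le\max\{1,rw_k\}\text{ for all }k\}.$$
Let $b^\pm$ be equal to $z$ on $S_r$ and to $\pm rc$ on $F_r$. We show that $E'$ matches $b^+$ and $b^-$ on $I$. By Lemma \ref{maj}.a, subsets with at most two elements suffice. With the notation \eqref{star}, the points $r(\pm c)^*\in E\cap rW$ equal $\pm rc$ at every index with $w_k>1$. This settles the subsets of $F_r$.

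Let now $i\in S_r$ and $k\in I$, possibly equal. Let $\ell,\ell'$ be the literals on $i,k$ that equal $r$ at the chosen vector $b^\pm$. We have $\ell(z)=r$, and either $\ell'(z)=r$ or $|\ell'(z)|<r$. So $h_E(\ell\boxplus\ell')\ge r$ by \eqref{gz}. Each of the two literals takes the value $r$ on $E\cap rW$. For an index with $w_j>1$ this is seen at $r(\pm c)^*$. An index with $w_j=1$ lies in $S_r$ and forces $r=1$, and then \eqref{gz} applies. Lemma \ref{pair} gives $x\in E$ with $\ell(x)=\ell'(x)=r$.

If $r=1$, then $x\in E'$. If $r<1$, then $\pm rc\in E$, and we put
$$x'=x\boxplus\big((-x)^*\ominus rc\big)\in E.$$
If $|x_j|>\max\{1,rw_j\}$, then $x'_j=0$. Otherwise $x_j$ and $(-x)^*_j$ both have modulus at most $\max\{1,rw_j\}$. Hence $x'\in E'$. For $j\in\{i,k\}$ this bound is $rw_j$, so the second summand vanishes at $j$ and $x'_j=x_j$. This proves the matching property.

Adding a match of $b^+$ to a match of $b^-$, we obtain $x^{(r)}\in E\cap Q$ equal to $z$ on $S_r$ and to $0$ on $F_r$. Since $S_{r'}\subset F_r$ for $r'<r$, the left sum of the points $x^{(r)}$, in decreasing order of $r$, equals $z$ on $S$. It lies in $K_t\cap Q$. As $t<1$, it follows that $K\cap Q$ matches $z$ on $S$, a contradiction. \eop

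\subsection{Exclusion of a Point}

\noindent{\bf Proof of Proposition \ref{point}:} Let $S$ be the support of $z$; it is nonempty as $0\in K$. Since $K$ is closed, there is $\eta>0$ such that no $x\in K$ equals $z$ on $S$ and has $|x_k|\le\eta$ for all $k\notin S$. The statement is invariant under positive rescaling of the coordinates. We may therefore assume that $z\in\{-1,0,1\}^N$ and $\eta=1$, so that Lemma \ref{first} applies.

We construct forms $g_1,\dots,g_m$, one from each pair $\pm g$ of $\mathcal G$, and numbers $t_0<t_1<\dots<t_m<1$, such that the sets
$$D_0=K\cap L,\qquad D_j=D_{j-1}\cap\{g_j\le t_jr_{g_j}\}$$
satisfy
\begin{equation}\label{gap}
h_{D_{j-1}}(-g_j)<t_jr_{g_j}.
\end{equation}
Let $-g_1$ be the form given by Lemma \ref{first}, and take $t_1$ close to $1$. At step $j\ge2$, apply Lemma \ref{asym} with $t=t_{j-1}$ and $\mathcal A=\mathcal G\setminus\{\pm g_1,\dots,\pm g_{j-1}\}$. The set $E$ of that lemma contains $D_{j-1}$. Let $-g_j$ be the form it provides, and take $t_j$ close to $1$.

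Put $\gamma_j=g_j/(t_jr_{g_j})$ and $\Gamma=\{\gamma_1,\dots,\gamma_m\}$. If $x\in K$ and $\max_j|\gamma_j(x)|=1$, then $x\in L$ by Lemma \ref{descr}, and so $x\in D_m$. Hence \eqref{gap} and homogeneity give \eqref{dom}.

Consider the values at $x=z$ of all the individual terms $ax_k$ of the forms $\gamma_j$. By \eqref{rg}, those of $\gamma_j$ have modulus at most $1/t_j$. Since $\gamma_1(z)=-1/t_1$, one term of $\gamma_1$ equals $-1/t_1$ and none equals $1/t_1$. Thus some negative term exceeds every positive term in modulus. The points $x$ with this property form an open cone $U$, and \eqref{lead} completes the proof. \eop

\section{Construction of Short Separating Forms}

\subsection{Short Solutions of Linear Systems}

Let $N\ge2$. A {\bf graphic system} is a system of at most $2N$ homogeneous linear equations over $\F$ in finitely many unknowns, with coefficients of the form $[a]$, in which each unknown occurs in at most two equations. Put $\beta=8(\log_2N+3)$. The first lemma is a weighted variant of the bound on the girth of sparse graphs (compare \cite{bs}).

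\begin{lem}\label{circuit}
Suppose that a graphic system has a solution space of dimension $k\ge1$. Give its unknowns nonnegative weights of total at most $\Omega$, where $\Omega>0$. Then there is a nonzero solution $\xi$, with $\xi_e\in R$ and $\len\xi_e\le4$ for all $e$, whose support has weight at most $\beta\Omega/k$.
\end{lem}
\pf Delete redundant equations, so that there are $k$ more unknowns than equations. If no equation remains, take the unit vector of a lightest unknown. Otherwise form a multigraph whose vertices are the equations. An unknown is an edge joining the equations in which it occurs. It is a loop if it occurs once, and a loop at an arbitrary vertex if it does not occur.

For a subgraph $H$, let $\omega(H)$ be its weight and $\ex H$ its number of edges minus its number of vertices. Put $\tau=2\Omega/k$. The whole graph satisfies $\tau\ex H>\omega(H)$. Let $H$ be a minimal subgraph with this property. It is connected, has no vertex of degree at most $1$, and is not a cycle. So it is a subdivision of a multigraph $H'$ of minimum degree at least $3$. Deleting from $H$ the edges and inner vertices of the path that represents an edge of $H'$ lowers $\ex$ by $1$. By minimality, that path has weight less than $\tau$.

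Take a breadth-first spanning tree of $H'$, and let $\varrho=\lceil\log_22N\rceil$. Suppose that at most one edge outside the tree has an end at depth at most $\varrho$. The numbers $n_j$ of vertices at depth $j$ then satisfy $n_1\ge3-\delta_0$ and $n_{j+1}\ge2n_j-\delta_j$ for $1\le j\le\varrho$, where $\delta_j\geq0$ and $\sum_j\delta_j\le2$. This gives $n_{\varrho+1}\ge2^\varrho\ge2N$, which is impossible. So there are two such edges. With the tree paths from their ends to the root, they form a connected subgraph with at most $4\varrho+4$ edges and $\ex=1$. The corresponding subgraph $X$ of $H$ has $\ex X=1$ and weight at most $(4\varrho+4)\tau\le\beta\Omega/k$.

The columns indexed by the edges of $X$ are linearly dependent. Cramer's rule, applied to a minimal dependent subset, gives a nonzero solution whose nonzero entries are minors of these columns, up to sign. The nonzero terms in the expansion of a minor have the form $[a]$. They correspond to matchings in the vertex-edge incidence graph of $X$ that all cover the same set. Two such matchings differ by an element of the binary cycle space, which has dimension at most $2$. Hence there are at most four terms. \eop

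\begin{prop}\label{sparse}
Let $\lambda$ be a solution over $\F$ of a graphic system in which at most $N$ unknowns are marked, and let $\rho>1$. There is a solution $\mu$ with entries in $R$ such that:

\noindent $(a)$ for every $e$, $\ld\mu_e=\rho_e\ld\lambda_e$ with $\rho^{-1}\le\rho_e\le\rho$;

\noindent $(b)$ for every marked $e$, $\len\mu_e\le4\log_2N+6\beta(1+\ln N)$.
\end{prop}
\pf Delete the unknowns with $\lambda_e=0$, and let $J$ index the others; we may assume $J\neq\emptyset$. Multiplying an unknown by $[a]$, $a\neq0$, preserves lengths and keeps the system graphic. So we may assume $\ld\lambda_e=1$ on $J$. Let $V\subset\F^J$ be the solution space and $d$ its dimension.

\medskip\noindent$(i)$ \emph{A small rescaling.} An element $\xi\in\F$ with $|\xi|\le1$ has a residue $\bar\xi=\lim_p\xi_p\in\mathbb Q$. It is nonzero exactly when $|\xi|=1$, and it then has the sign of $\xi$. The residues of the vectors of $V$ with entries of modulus at most $1$ form a subspace $\bar V\subset\mathbb Q^J$. Its dimension is $d$. Indeed, vectors with independent residues are independent, and Gaussian elimination with pivots of largest modulus gives $d$ independent residues.

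The space $\bar V$ contains the positive vector $\bar\lambda$, so $\bar V\cap\mathbb Q_+^J$ is a pointed polyhedral cone of dimension $d$. Take a complete flag of its faces, and choose $b^j\in V$ with residue in the relative interior of the face of dimension $j$. The supports of $\bar b^1,\dots,\bar b^d$ increase strictly up to $J$. Their successive differences form a partition of $J$ into classes $J_1,\dots,J_d$.

Take $\sigma<1$ so close to $1$ that $\sigma^{2d}\ge\rho^{-1}$, and that $|b^j_e|<\sigma^d$ whenever $|b^j_e|<1$. Divide the coordinates in $J_j$ by $[\sigma^j]$. In the new coordinates, the residue of $[\sigma^j]b^j$ is positive on $J_j$ and zero elsewhere. These $d$ residues span the new residue space. Therefore:
\begin{equation}\label{classes}
\text{on each class, the residue of a solution is positive, negative, or zero.}
\end{equation}
For $(a)$ it now suffices to have $\sigma^d\le\ld\mu_e\le1$ in the new coordinates.

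\medskip\noindent$(ii)$ \emph{A triangular basis.} For $k=d,d-1,\dots,1$ we choose a nonzero solution $\xi^k\in R^J$ and a pivot $j_k\in J$. The vector $\xi^k$ is taken in the $k$-dimensional space $V_k$ of solutions vanishing at the earlier pivots. We multiply it by some $[a]$ so that its entries have modulus at most $1$ and $\ld\xi^k_{j}=1$ for some $j$, which is the pivot $j_k$.

By \eqref{classes}, the residue of $\xi^k$ is positive on the class of $j_k$ and zero on the classes of the earlier pivots. So each class contains exactly one pivot. Put
$$\mu=\sum_{k=1}^d[\nu^k]\,\xi^k,$$
where $\sigma\le\nu<1$ and $|\xi^k_e|<\nu^d$ whenever $|\xi^k_e|<1$. On the class of $j_k$, the $k$-th term is larger in modulus than all the others, so $\ld\mu_e=\nu^k$. This gives $(a)$, however the $\xi^k$ are chosen.

\medskip\noindent$(iii)$ \emph{The choice of the basis.} While $k>N$, choose $\xi^k\in V_k$ vanishing at all marked unknowns, and clear denominators. For $k\le N$ we use the standard method of multiplicative weights. Give unmarked unknowns weight $0$, and give a marked unknown $e$ the weight $2^{u_e}$, where $u_e$ counts the vectors already chosen that are nonzero at $e$. Choose $\xi^k$ by Lemma \ref{circuit}, applied to the system with the earlier pivots deleted and with $\Omega$ the total weight. (If $J$ has no marked unknown, there is nothing to prove.)

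This step multiplies the total weight by at most $1+\beta/k$. At the end, therefore,
$$2^{u_e}\le N\prod_{k=1}^N\Big(1+\frac\beta k\Big)\le N\exp\big(\beta(1+\ln N)\big).$$
Since $\len\mu_e\le4u_e$ and $4/\ln2<6$, we obtain $(b)$. \eop

\subsection{Separation of Compact Sets}

\noindent{\bf Proof of Theorem \ref{main}.a:} Let $C_1,C_2$ be the two sets. For $\tau>1$ close to $1$, the sets $C'_s=\{ux:\tau^{-1}\le u\le\tau,\ x\in C_s\}$ are still disjoint, compact and $\B^\sharp$-convex. The cones
$$K^s=\{u(1,x):u\ge0,\ x\in C'_s\}\subset\Real^N,\qquad N=n+1,$$
are admissible, and $K^1\cap K^2=\{0\}$.

Apply Proposition \ref{point} to each point of the unit sphere, with a cone $K^s$ that does not contain it. By compactness we obtain finitely many families $\Gamma_j$, each dominant on one cone $K^{s_j}$, such that the inequalities $\sum_{\gamma\in\Gamma_j}\hat\gamma(\xi)\ge0$ have no common solution in $\F^N$ other than $0$. Farkas' lemma holds over any ordered field, so there are $\nu_j\ge0$ in $\F$ with
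$$\xi_0+\sum_j\nu_j\sum_{\gamma\in\Gamma_j}\hat\gamma(\xi)=0\qquad\text{for all }\xi\in\F^N.$$
Discard the families with $\nu_j=0$. Regard $\xi_0$ as coming from one more family $\{x\mapsto x_0\}$, which is dominant on $K^2$ and has multiplier $1$.

List the forms of all the families attached to $K^s$ as $(\gamma_e)_{e\in J^s}$, with $J^1\cap J^2=\emptyset$. Let $\lambda_e>0$ be the multiplier of the family of $e$. Identifying linear forms with their coefficient vectors, we have, for some $\alpha\in\F^N$,
\begin{equation}\label{system}
\alpha+\sum_{e\in J^1}\lambda_e\hat\gamma_e=0,\qquad\alpha-\sum_{e\in J^2}\lambda_e\hat\gamma_e=0 .
\end{equation}
These $2N$ equations are a graphic system in the unknowns $\lambda_e$ and $\alpha_i$. Mark the $\alpha_i$. Let $\theta<1$ satisfy \eqref{dom} for all the families, and take $\rho>1$ with $\rho^2\theta<1$. Proposition \ref{sparse} gives a solution $(\lambda',\alpha')$ of \eqref{system} over $R$, with all $\lambda'_e>0$ and $\len\alpha'_i=O((\log n)^2)$.

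Within a family, the ratios of the numbers $\ld\lambda'_e$ are at most $\rho^2$. By \eqref{dom} and \eqref{lead}, the sum of $\lambda'_e\hat\gamma_e([y])$ over the family is nonnegative for all $y$ in its cone. Let $\delta>0$ be the new multiplier of the family $\{x\mapsto x_0\}$. Then
$$\alpha'\cdot[y]\le0\ \text{ on }K^1,\qquad\alpha'\cdot[y]\ge\delta[y_0]\ \text{ on }K^2.$$
Let $f$ be the form with coefficient vector $(\alpha'_1,\dots,\alpha'_n)$. Since $\ld$ is nondecreasing,
$$f\le a:=\ld(-\alpha'_0)\ \text{ on }C'_1,\qquad f\ge b:=\ld(\delta-\alpha'_0)\ \text{ on }C'_2 .$$
Here $a\le b$, and $a,b$ are not both zero. If $a<b$ we are done. If $a=b\ne0$, homogeneity gives $f\le\min\{a\tau,a/\tau\}<b$ on $C_1$. \eop

\subsection{The Case of the Plane}

Together with Example \ref{three}, the last statement proves Theorem \ref{main}.c.

\begin{prop}
Two disjoint nonempty compact $\B^\sharp$-convex subsets of $\Real^2$ are separated by an inner product $\langle a,\cdot\rangle_\infty$.
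\end{prop}
\pf By Theorem \ref{main}.a, after exchanging the sets if necessary, there are a form $f$ and numbers $0<b_1<b_2$ with $f<b_1$ on $C_1$ and $f\ge b_2$ on $C_2$. If an entry of its coefficient vector $\alpha$ is zero, then $f$ is an inner product. Otherwise, multiplying the coordinates by nonzero reals, we may assume $\ld\alpha=(1,-1)$. Then $f$ equals $g(x)=x_1\boxplus(-x_2)$ off the diagonal, and $f(u,u)=\delta u$ with $|\delta|\le1$. If $C_2$ misses the diagonal, $g$ separates the two sets.

Suppose that $(u,u)\in C_2$. Then $\delta\ne0$, and by the symmetry $(x_1,x_2)\mapsto(-x_2,-x_1)$ we may assume $\delta>0$. Every $x\in C_2$ has $\|x\|\ge b_2/\delta$. Otherwise, for $\|x\|<s<b_2/\delta\le u$, the point $x\boxplus\frac su(u,u)=(s,s)$ would lie in $C_2$, although $f(s,s)<b_2$.

The compact set $D=C_2\cup\{-x:x\in C_1,\ \|x\|\ge b_1/\delta\}$ is contained in $\{x_1>x_2\}\cup\{(s,s):s>0\}$. On $D$ we thus have $\max\{x_1,-x_2\}=\|x\|$ and $-x_1<\|x\|$. By compactness, $-x_1<t\|x\|$ on $D$ for all $t<1$ close to $1$. The inner product $g_t(x)=x_1\boxplus(-tx_2)$ then satisfies $g_t(x)\ge t\|x\|$ on $D$. Hence $g_t\le b_1/\delta$ on $C_1$ and $g_t\ge tb_2/\delta$ on $C_2$. It remains to take $t>b_1/b_2$. \eop

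\end{document}
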